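# Exact Convergence Rates of a Self-Tuning Excessive Gap Algorithm for Separable Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact decomposition algorithm of Tran-Dinh, Necoara and Diehl reduces its smoothness parameter according to the value of the prox-function at the latest subproblem solution. We determine what this feedback does in the long run. Under a mild condition, the primal iterates converge to the solution of least prox-value, and the normalized prox-value $\alpha^\dagger<1$ of that solution sets the rate. On linear programs, and on semialgebraic problems after a large enough shift of the prox-function, the objective error and the feasibility gap are $O(k^{-2/(1+\alpha^\dagger)})$. This exponent is exact and exceeds $1$, although the known guarantee is slower than $1/k$. We also find the sharp threshold for convergence of the multipliers, the exact worst-case rate, and a lower complexity bound that the scheme attains up to a logarithm.

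## 1 Introduction

Problems in resource allocation, networks and distributed control often consist of convex subsystems that interact only through linear constraints:
$$\phi^*:=\min\Big\{\phi(x):=\sum_{i=1}^M\phi_i(x_i)\ \Big|\ x\in X:=X_1\times\dots\times X_M,\ \ Ax:=\sum_{i=1}^MA_ix_i=b\Big\}.\tag{1}$$
Smoothed dual decomposition adds a separable prox-function $p$, with weight $\beta$, to the Lagrangian of (1). Usually the weights are fixed in advance. Algorithm 4.1 of Tran-Dinh, Necoara and Diehl [20] instead uses the feedback rule
$$\beta_{k+1}=(1-\alpha_k\tau_k)\beta_k,\qquad \alpha_k=p(x^k)/D,\tag{2}$$
where $x^k$ solves the latest subproblem, $\tau_k$ is a step size and $D=\max_Xp$. Even adding a constant to $p$ changes this method.

The analysis in [20] replaces $\alpha_k$ by $\alpha^*:=\min_Xp/D<1$. It bounds the duality gap by $O(k^{-\alpha^*})$ and the feasibility gap by $O(1/k)$. Yet in the experiments of [20] the algorithm was usually faster than competitors with better guarantees. We therefore ask: *to which value does rule (2) tune itself, and which rate results?*

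The related literature falls into three groups. The first derives $O(1/k)$ rates by smoothing [14,15,16,19,21], and this order is optimal in the worst case [17]. Refinements give $o(1/k)$ fixed-point residuals [5] or a logarithmic gain along a subsequence [22]. The second group assumes an error bound and obtains faster rates by restarting [1,23]. The third uses a vanishing Tikhonov term in inertial methods to select a solution [2,6,13]. That selection mechanism is also at work here. In those papers, however, the schedule is prescribed, whereas in (2) it depends on the iterates. To our knowledge, the asymptotics of (2) have not been studied.

**Contribution.** Let $x^\dagger$ minimize $p$ over the solution set, and put $\alpha^\dagger:=p(x^\dagger)/D$.

1. If $p<D$ on the solution set, both the averaged and the unaveraged primal iterates converge to $x^\dagger$, and the feasibility gap is $o(1/k)$. This holds for any fixed value of the accuracy parameter that [20] sends to zero.
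2. For problems satisfying a source condition of order $q$, there is a transition at $\alpha^\dagger=1-1/q$. Above it, the primal errors are $O(k^{-2/(1+\alpha^\dagger)})$ and the multipliers converge. At or below it, the multipliers can diverge. Linear programs have order $1$, quadratic programs have order $2$, and all semialgebraic problems have finite order.
3. The rate $k^{-2q/(2q-1)}$ at the transition is optimal on problems of order $q$, up to a logarithm, even among methods that restart or move the prox-center.
4. The worst-case rate of the algorithm is exactly $k^{-2\alpha^*/(1+\alpha^*)}$. No rule for $\alpha_k$ is both uniformly $O(1/k)$ and $o(1/k)$ on every linear program.

Two points deserve emphasis. First, the gap estimates in [20, Theorem 4.2] are not contradicted, but its closing assertion that the primal-dual sequence converges fails in general for the dual part. Second, the constants in item 2 depend on the problem, and we do not claim an advantage over restarted methods on linear programs.

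**Paper outline.** Section 2 states the algorithm, and Section 3 sharpens the excessive gap inequality. Section 4 gives the limit and the rates. Section 5 contains the examples and lower bounds. The longer proofs are in Appendix A.

**Notation.** We use the Euclidean norm $\|\cdot\|$ and $\|x\|_\sigma^2:=\sum_i\sigma_i\|x_i\|^2$, where $\sigma_i>0$. The letters $c,C$ denote positive constants independent of $k$, and $u_k\asymp v_k$ means $cv_k\le u_k\le Cv_k$. We write $\mathcal F(x):=\|Ax-b\|$ and $\mathrm{err}(x):=|\phi(x)-\phi^*|+\mathcal F(x)$.

## 2 Dual decomposition with two dual steps

Let $\mathcal L(x,y):=\phi(x)+y^T(Ax-b)$ and $g(y):=\min_{x\in X}\mathcal L(x,y)$. The following assumption is always in force.

**Assumption A.1.** The set $X\subset\mathbb R^n$ is compact and convex, and $\phi:\mathbb R^n\to\mathbb R$ is convex. The solution set $X^*$ of (1) and the set $Y^*:=\{y\mid g(y)=\phi^*\}$ are nonempty. On $X$, the function $p$ is continuous, $1$-strongly convex with respect to $\|\cdot\|_\sigma$, and satisfies $0<p\le D$.

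Fix $0<L_g\le L$ such that $\|Ax\|^2\le L_g\|x\|_\sigma^2$ for all $x$.

**Algorithm 2.1.**

**Initialization:** Choose $\beta_0>0$. Set $\tau_0:=1$, $\hat y^0:=0$ and $\bar x^{-1}:=0$.

**Iteration:** For $k=0,1,\dots$:

- *Step 1.* With $h_k:=\mathcal L(\cdot,\hat y^k)+\beta_kp$, find $x^k\in X$ such that $h_k(x^k)\le\min_Xh_k+\frac12\beta_k\varepsilon_k^2$.
- *Step 2.* Set $r^k:=Ax^k-b$, $\ \bar x^k:=(1-\tau_k)\bar x^{k-1}+\tau_kx^k$ and $\bar y^k:=\hat y^k+\beta_kr^k/L_g$.
- *Step 3.* Compute $\beta_{k+1}$ by (2), except that $\alpha_0:=0$. Let $\tau_{k+1}\in(0,1)$ solve $\tau_{k+1}^2=(1-\tau_{k+1})(1-\alpha_k\tau_k)\tau_k^2$.
- *Step 4.* Set $\Lambda_k:=\beta_k/(L\tau_k^2)$, $\ z^k:=\Lambda_k(A\bar x^k-b)$ and $\hat y^{k+1}:=(1-\tau_{k+1})\bar y^k+\tau_{k+1}z^k$.

Algorithm 4.1 of [20] is the case $L_g=\sum_i\|A_i\|^2/\sigma_i$, $L=M\max_i\|A_i\|^2/\sigma_i$ and $D=\max_Xp$. Its initialization is our iteration $0$, and its parameters $\tau_k,\beta_1^k,\beta_2^k$ are our $\tau_{k+1},\beta_{k+1},1/\Lambda_k$.

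Define
$$a_k:=\tau_k\Lambda_k,\qquad \gamma_k:=\Lambda_k\beta_k=La_k^2,\qquad \Delta_k:=\gamma_k-\gamma_{k-1},$$
and let all quantities with index $-1$ be zero. Step 3 gives $\Lambda_{k-1}=(1-\tau_k)\Lambda_k$. Hence
$$\Lambda_k=\sum_{j\le k}a_j,\quad \Lambda_k\bar x^k=\sum_{j\le k}a_jx^j,\quad z^k=z^{k-1}+a_kr^k,\quad \Lambda_k\hat y^k=\Lambda_{k-1}\bar y^{k-1}+a_kz^{k-1}.\tag{3}$$
We assume throughout that
$$\sum_k\gamma_k\varepsilon_k^2<\infty.\tag{4}$$

*Remark 2.1.* In the notation of [20], the subproblem accuracy is $\tau_k\tilde\varepsilon/Q_k$, where $Q_k\ge\sqrt M(1-\tau_k)\tau_kC_d/\beta_2^k$. In ours this gives $\varepsilon_k\le C\tilde\varepsilon/\Lambda_k$, so $\gamma_k\varepsilon_k^2\le C\tilde\varepsilon^2\tau_k^2$. By Lemma 3.1 below, (4) therefore holds for every fixed $\tilde\varepsilon\ge0$.

## 3 A sharpened excessive gap inequality

In this section $\alpha_1,\alpha_2,\dots$ may be arbitrary numbers in $[0,1]$.

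**3.1. The parameters.**

**Lemma 3.1.** *For $k\ge1$ and every $\alpha\in[0,1]$,*
$$\tau_k\asymp\frac1k,\qquad \frac{\beta_k}{\Lambda_k}\asymp\frac1{k^2},\qquad \beta_k\Lambda_k^\alpha\asymp\exp\Big(\sum_{j=1}^{k-1}(\alpha-\alpha_j)\tau_j\Big),\tag{5}$$
$$\Delta_k\le a_k\beta_k=\gamma_k\tau_k,\qquad \Delta_k=a_k\beta_k\big(1-\alpha_{k-1}+O(\tau_k)\big),\tag{6}$$
$$a_k\ge c,\qquad \max_{j\le k}\gamma_j\le C\gamma_k,\qquad \sum_{j\le k}|\Delta_j|\le C\gamma_k.\tag{7}$$
*The constants depend only on $\beta_0$ and $L$.*

**3.2. The main estimate.** Put $p^\dagger:=p(x^\dagger)$. For $y^*\in Y^*$ define
$$\ell(x):=\mathcal L(x,y^*)-\phi^*,\qquad \psi(x):=\ell(x)+\|Ax-b\|^2.$$
Both functions are nonnegative on $X$, and the zeros of $\psi$ in $X$ form $X^*$. Let
$$G_k:=h_k(x^k)+\frac{3\beta_k}{8L_g}\|r^k\|^2-4\beta_k\varepsilon_k^2,$$
$$V_k:=\Lambda_k(\phi^*+\beta_kp^\dagger-G_k)+\tfrac12\|z^k-y^*\|^2,\qquad R_k:=a_k\ell(x^k)+\frac{\gamma_k}{64L_g}\|r^k\|^2.$$
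Since $\gamma_k=La_k^2\ge ca_k$, we have
$$R_k\ge c\,a_k\psi(x^k).\tag{8}$$

**Theorem 3.1.** *For $k\ge0$ and $x\in X$,*
$$\mathcal L(x,\bar y^k)+\beta_kp(x)\ge G_k+\frac{3\beta_k}{8L_g}\|Ax-b\|^2,\tag{9}$$
$$V_k\ge\tfrac1{16}\gamma_k\|x^k-x^\dagger\|_\sigma^2+\tfrac12\|z^k-y^*\|^2.\tag{10}$$
*For $k\ge1$,*
$$V_k+R_k\le V_{k-1}+\Delta_k\big(p^\dagger-p(x^k)\big)+4\gamma_k\varepsilon_k^2.\tag{11}$$
*Moreover, $V_0+R_0\le\frac12\|y^*\|^2+\gamma_0\big(p^\dagger-p(x^0)+\|x^0-x^\dagger\|_\sigma^2+4\varepsilon_0^2\big)$.*

Unlike the excessive gap condition, (11) involves $p$ only through a difference. It also retains the term $\gamma_k\|r^k\|^2$, which we use to control the feedback. Terms of this kind are known for accelerated methods on a fixed smooth function [18]. Charging inexactness at second order follows [7].

**Lemma 3.2.** *Let $E_k:=V_k+\sum_{j\le k}R_j$. Then $E_k\le C\gamma_k$ and*
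$$\mathcal F(\bar x^k)\le\frac{\|y^*\|+\sqrt{2E_k}}{\Lambda_k},\quad |\phi(\bar x^k)-\phi^*|\le\frac{E_k}{\Lambda_k}+\|y^*\|\mathcal F(\bar x^k),\quad \phi^*-g(\bar y^k)\le C\beta_k,\tag{12}$$
$$\bar y^k=\frac1{\Lambda_k}\sum_{j\le k}a_jz^{j-1}+O(\beta_k).\tag{13}$$
*If $\beta_k\to0$, then*
$$\limsup_{k\to\infty}\Lambda_k\mathcal F(\bar x^k)\ge\operatorname{dist}(0,Y^*).\tag{14}$$

*Proof.* Summing (11) and using (4) and (7) gives $E_k\le C\gamma_k$. The first bound in (12) follows from (10). The second follows from $0\le\ell(\bar x^k)\le\Lambda_k^{-1}\sum_{j\le k}a_j\ell(x^j)$. For the third, (9) gives $g(\bar y^k)\ge G_k-\beta_kD\ge\phi^*-V_k/\Lambda_k-\beta_kD$.

By (3) and Step 2,
$$\Lambda_k\bar y^k=\sum_{j\le k}a_jz^{j-1}+\frac L{L_g}\sum_{j\le k}a_j(z^j-z^{j-1}).$$
We have $\|z^j\|\le Ca_j$ by (10), and $|a_j-a_{j-1}|a_{j-1}\le|\Delta_j|/L$. Summation by parts and (7) bound the last sum by $C\gamma_k$, which proves (13).

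Finally, suppose $\rho:=\limsup\|z^k\|$ is finite. By (13), $\{\bar y^k\}$ has a cluster point of norm at most $\rho$. By (12), this point lies in $Y^*$. ∎

*Remark 3.1.* The rule $\alpha_k\equiv1$ gives $\Lambda_k\asymp k$ and $\beta_k\asymp1/k$, as in the later $O(1/k)$ schemes [19]. By (14), under this rule the feasibility gap is never $o(1/k)$ unless $0\in Y^*$.

## 4 The limit point and the convergence rate

We return to the feedback rule (2).

**4.1. General convex problems.**

**Assumption A.2.** We have $p<D$ on $X^*$.

This is automatic if $D>\max_Xp$. Otherwise it excludes only a solution that maximizes $p$ over all of $X$.

**Theorem 4.1.** *Under Assumption A.2, $x^k\to x^\dagger$, $\bar x^k\to x^\dagger$ and $\alpha_k\to\alpha^\dagger$. Furthermore,*
$$\beta_k=k^{-\frac{2\alpha^\dagger}{1+\alpha^\dagger}+o(1)},\qquad \Lambda_k=k^{\frac2{1+\alpha^\dagger}+o(1)},\qquad \mathcal F(\bar x^k)=o(1/k),\qquad |\phi(\bar x^k)-\phi^*|=o(\beta_k).$$

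*Proof.* Since $\alpha_k\ge\alpha^*>0$ for $k\ge1$, we have $\beta_k\to0$.

We first show that $\gamma_k\to\infty$. Otherwise (7) shows that $\{\gamma_k\}$ is bounded, so $\sum R_k<\infty$ by Lemma 3.2. Then $\psi(x^k)\to0$ by (8), and all cluster points of $\{x^k\}$ lie in $X^*$. Assumption A.2 gives $\limsup\alpha_k<1$. Now (5) with $\alpha=1$ yields $\gamma_k\to\infty$, a contradiction.

Next we show that $E_k=o(\gamma_k)$. Fix $\eta>0$. The function $\psi$ is positive on the compact set $\{x\in X\mid p(x)\le p^\dagger-\eta\}$. Hence $p^\dagger-p\le\eta+K_\eta\psi$ on $X$ for some $K_\eta$. By (6), $-C\gamma_k\tau_k^2\le\Delta_k\le a_k\beta_k$, so
$$\Delta_k\big(p^\dagger-p(x^k)\big)\le\eta|\Delta_k|+K_\eta a_k\beta_k\psi(x^k)+C\gamma_k\tau_k^2.$$
By (8), there is $k_0\ge1/\eta$ such that the middle term is at most $R_k/2$ for $k>k_0$. Summing (11) from $k_0+1$ and using (4) and (7), we obtain $E_k\le C_\eta+C\eta\gamma_k$, with $C$ independent of $\eta$. Thus $E_k=o(\gamma_k)$.

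Now (10) gives $x^k\to x^\dagger$, so $\alpha_k\to\alpha^\dagger$, and (3) gives $\bar x^k\to x^\dagger$. The exponents follow from (5) with $\alpha=\alpha^\dagger$. The error bounds follow from (12), because $\sqrt{\gamma_k}/\Lambda_k=\sqrt L\,\tau_k$ and $\tau_k=\beta_k/(La_k)$. ∎

Assumption A.2 served only to exclude bounded $\{\gamma_k\}$. In that case all three errors in (12) are $O(1/k)$.

**4.2. Problems of finite order.**

**Assumption A.3** (order $q\ge1$). The function $p$ is Lipschitz on $X$, and there are $y^*\in Y^*$, a vector $w$ and $K\ge0$ such that
$$p^\dagger-p(x)\le w^T(Ax-b)+K\psi(x)^{1/q}\qquad\text{for all }x\in X.\tag{15}$$

This is a variational source condition of the kind used for inverse problems [10]. The case $q=1$ is related to exact regularization [8]. It bounds only the decrease of $p$, not the distance to $X^*$.

**Lemma 4.1.** *Let $p$ be quadratic. If $X$ is a polytope, Assumption A.3 holds with $q=1$ for piecewise linear $\phi$, and with $q=2$ for piecewise linear-quadratic $\phi$. If $X$ and $\phi$ are semialgebraic, it holds for some $q$.*

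*Proof.* In the first two cases $F:=\{x\in X\mid\ell(x)=0\}$ is a polytope. The error bounds of Hoffman [9] and Li [12], respectively, give $\operatorname{dist}(x,F)\le C\ell(x)^{1/q}$ on $X$. The point $x^\dagger$ minimizes $p$ over $F\cap\{Ax=b\}$. These constraints are polyhedral, so some multiplier $w$ satisfies $p^\dagger\le p(x')+w^T(Ax'-b)$ for all $x'\in F$. Taking for $x'$ the projection of $x$ onto $F$ gives (15).

In the last case, $f:=\max\{p^\dagger-p,0\}$ and $\psi$ are continuous and semialgebraic on the compact set $X$, and $f$ vanishes wherever $\psi$ does. The Łojasiewicz inequality [3, Corollary 2.6.7] gives $f^q\le C\psi$ for some $q$. ∎

**Theorem 4.2.** *Under Assumptions A.2 and A.3,*
$$\Lambda_k\asymp k^{2/(1+\alpha^\dagger)},\qquad \beta_k\asymp\Lambda_k^{-\alpha^\dagger},\tag{16}$$
$$|\phi(\bar x^k)-\phi^*|=O\Big(\frac{S_k}{\Lambda_k}\Big),\qquad \mathcal F(\bar x^k)=O\Big(\frac{\sqrt{S_k}}{\Lambda_k}\Big),\qquad \|x^k-x^\dagger\|^2=O\Big(\frac{S_k}{\gamma_k}\Big),\tag{17}$$
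*where*
$$S_k:=\begin{cases}1&\text{if }\alpha^\dagger>1-1/q,\\ \ln k&\text{if }\alpha^\dagger=1-1/q,\\ \Lambda_k\beta_k^{q/(q-1)}&\text{if }\alpha^\dagger<1-1/q.\end{cases}$$
*If $\alpha^\dagger>1-1/q$, then $\bar y^k$ converges to a point of $Y^*$.*

**Corollary 4.1.** *Let $p$ be quadratic and let Assumption A.2 hold. Suppose that one of the following is true:*

*(a) $X$ is a polytope and $\phi$ is piecewise linear;*

*(b) $X$ is a polytope, $\phi$ is piecewise linear-quadratic and $\alpha^*>1/2$;*

*(c) $X$ and $\phi$ are semialgebraic, and a sufficiently large constant has been added to $p$ and $D$.*

*Then $(\bar x^k,\bar y^k)$ converges to a primal-dual solution, and*
$$\mathrm{err}(\bar x^k)=O\big(k^{-2/(1+\alpha^\dagger)}\big),\qquad\text{where }\ \frac2{1+\alpha^\dagger}>1.$$
*If $0\notin Y^*$, the $O$ cannot be replaced by $o$.*

*Proof.* Combine Lemma 4.1, Theorem 4.2 and (14). For (c), adding a constant preserves Assumptions A.2 and A.3, and $\alpha^\dagger\to1$ as the constant grows. ∎

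Case (b) includes the value $\alpha^*=0.75$ used in [20, Section 6].

## 5 Sharpness and lower bounds

In this section the subproblems are solved exactly. We use quadratic prox-functions with an additive constant $p_0$. Any prescribed $\alpha^\dagger\in(0,1)$ is obtained by taking $p_0$ large and $D=p^\dagger/\alpha^\dagger>\max_Xp$.

Such examples also apply to the choice $D=\max_Xp$ of [20]. It suffices to add an uncoupled variable $v\in[0,\bar v]$ with cost $v$ and prox-term $v^2/2$. This raises $\max_Xp$ by $\bar v^2/2$, while $v$ stays zero in every iteration.

**5.1. The multipliers.** The threshold in Theorem 4.2 is exact, including its endpoint.

**Theorem 5.1.** *Let $q>1$ and $0<\alpha\le1-1/q$. There is a problem in $\mathbb R^3$ with one coupling constraint and $\alpha^\dagger=\alpha$ for which $\{\bar y^k\}$ does not converge. It satisfies Slater's condition, Assumption A.2 and Assumption A.3 of order $q$.*

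**5.2. The exponents.**

*Example 5.1.* Let $q>1$. Minimize $t^q$ over $(u,t)\in[-1,1]\times[0,1]$ subject to $u=0$, with $p=p_0+\frac12(u^2+(1-t)^2)$. Since $p^\dagger-p\le t=\ell^{1/q}$, this problem has order $q$. The iterates satisfy $u^k=0$ and $q(t^k)^{q-1}=\beta_k(1-t^k)$. Hence $t^k$ is nonincreasing, and
$$\phi(\bar x^k)-\phi^*\ge(t^k)^q\ge c\beta_k^{q/(q-1)}.$$
Thus the objective bound in (17) is attained below the threshold. Letting $q\to\infty$ shows that $o(\beta_k)$ in Theorem 4.1 cannot be replaced by $O(\beta_k^{1+\eta})$ for any fixed $\eta>0$.

*Example 5.2.* Let $\phi=0$, $X=[-1,1]$ and $p=p_0+x^2/2$, with the constraint $x=b\in(0,1)$. Then $g(y)=-|y|-by$. Since $x^k\to b$, eventually $\hat y^k=-\beta_kx^k$, and so $\bar y^k=-\beta_k(b+o(1))$. Therefore
$$\phi(\bar x^k)-g(\bar y^k)=\beta_k\big(b-b^2+o(1)\big)\asymp k^{-2\alpha^\dagger/(1+\alpha^\dagger)}.$$
The acceleration in Corollary 4.1 thus does not extend to the dual objective.

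**5.3. The worst case.**

**Theorem 5.2.** *Under rule (2),*
$$\mathrm{err}(\bar x^k)+\phi^*-g(\bar y^k)\le Ck^{-2\alpha^*/(1+\alpha^*)},$$
*where $C$ depends only on $\beta_0,L,L_g,D,\|y^*\|$ and the sum (4). For each $\alpha^*\in(0,1)$, this order is attained over a bounded family of linear programs in two variables.*

*Proof.* By (12), the left side is at most $C\beta_k$. By (5), $\beta_k\Lambda_k^{\alpha^*}\le C$, and hence $\beta_k^{1+\alpha^*}\le Ck^{-2\alpha^*}$.

For the lower bound, minimize $-\epsilon t$ over $(u,t)\in[-1,1]\times[0,1]$ subject to $u=0$, where $\epsilon\in[0,\beta_0]$. Take $p=p_0+\frac12(u^2+t^2)$ and $D=p_0+1$, with $p_0/D=\alpha^*$. Then $u^j=0$ and $t^j=\min\{1,\epsilon/\beta_j\}$.

Fix $k$. Since $\beta_k\in(0,\beta_0]$ depends continuously on $\epsilon$, we can choose $\epsilon$ with $\beta_k=2\epsilon$. For $1\le j<k$ we then have $\alpha_j-\alpha^*\le\beta_k/\beta_{j+1}$ and $\alpha^*\tau_j\le1-\beta_{j+1}/\beta_j$. Therefore
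$$\sum_{j=1}^{k-1}(\alpha_j-\alpha^*)\tau_j\le\frac{\beta_k}{\alpha^*}\sum_{j=1}^{k-1}\Big(\frac1{\beta_{j+1}}-\frac1{\beta_j}\Big)\le\frac1{\alpha^*}.$$
By (5), $\beta_k\ge ck^{-2\alpha^*/(1+\alpha^*)}$. As $t^j\le1/2$ for all $j\le k$, the objective error is at least $\epsilon/2=\beta_k/4$. ∎

Some loss in the worst case is unavoidable if one wants a rate faster than $1/k$ on fixed problems. Keep the box, constraint and prox-function of the last proof, and consider
$$\phi_\epsilon(u,t):=u+\max\{\beta_0(\tfrac12-t),\ \epsilon(\tfrac12-t)\},\qquad 0\le\epsilon\le\beta_0.$$

**Proposition 5.1.** *Let $\alpha_k\in[0,1]$ be any deterministic function of the iterates computed so far and their objective values. Let $F_k$ be the feasibility gap on $\phi_0$, and let $W_k$ be the supremum of $\mathrm{err}(\bar x^k)$ over $\epsilon$. If $W_k\to0$, then $\limsup k^2F_kW_k>0$.*

*Proof.* Let $\beta_k$ come from the run on $\phi_0$, and put $\epsilon=\beta_k/2$. For $j\le k$, the subproblems for both $\phi_0$ and $\phi_\epsilon$ give $t^j=1/2$. The two runs therefore coincide through iteration $k$. The optimal value for $\phi_\epsilon$ is $-\epsilon/2$, so $W_k\ge\beta_k/4$ and $\beta_k\to0$. Since $Y^*=\{-1\}$, the claim follows from (14) and (5). ∎

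**5.4. Optimality among first-order methods.** For $q>1$, let $\mathcal P_q$ consist of the problems, in any dimension, with the following properties. The set $X$ contains $0$ and lies in the unit ball, and $\|A\|\le2$. For $p=p_0+\frac12\|x\|^2$, inequality (15) holds with $w=0$, $K=1$ and $\|y^*\|\le1$.

A *span method* computes
$$x^k=\arg\min_{x\in X}\Big\{\mathcal L(x,y)+\frac\beta2\|x-v\|^2\Big\},$$
choosing at each iteration any $\beta>0$, $v\in\operatorname{span}\{x^j\}_{j<k}$ and $y\in\operatorname{span}\{b,Ax^j\}_{j<k}$. Its output lies in $\operatorname{span}\{x^j\}_{j\le k}$. This model includes the primal-dual hybrid gradient method started at the origin, and its restarted versions.

**Theorem 5.3.** *Let $k\ge2$. Algorithm 2.1 with $\alpha_j=1-1/q$ for $j\ge1$, $\beta_0=1$ and $L=L_g=4$ satisfies*
$$\mathrm{err}(\bar x^k)\le C_q\,k^{-2q/(2q-1)}\ln k\qquad\text{on all of }\mathcal P_q.$$
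*On some problem in $\mathcal P_q$, the output of every span method after iteration $k$ has error at least $(k+2)^{-2q/(2q-1)}$.*

A constant $\alpha_j$ corresponds to the distributed variant in [20, Remark 4.2].

*Proof.* By (5), $\beta_j^{q/(q-1)}\asymp1/\Lambda_j$ and $\Lambda_j\asymp j^{2q/(2q-1)}$. By (6), $\Delta_j\ge0$ beyond an index depending only on $q$. For these $j$, (15), (8) and Young's inequality give
$$\Delta_j\big(p^\dagger-p(x^j)\big)\le a_j\beta_j\psi(x^j)^{1/q}\le\tfrac12R_j+C_q\tau_j.$$
The earlier terms are uniformly bounded, since $|p^\dagger-p|\le1/2$. Theorem 3.1 gives $E_k\le C_q\ln k$, and (12) gives the upper bound.

For the lower bound we use a chain construction, as in [17]. Let $N=k+2$, $\rho=N^{-1/(2q-1)}$, $d=\rho/\sqrt N$ and $\lambda=\rho^{2q-2}$. Take
$$\phi=0,\quad X=[0,d]^N,\quad (Ax)_1=x_1,\quad (Ax)_i=x_i-x_{i-1}\ \ (i\ge2),\quad b=(d,0,\dots,0).$$
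The only feasible point is $x^\dagger=(d,\dots,d)$. Put $y_i^*=-\lambda d(N+1-i)$, so that $\|y^*\|\le\lambda\rho N=1$. For $x\in X$ we have $\ell(x)=\lambda\xi$, where $\xi:=d\sum_i(d-x_i)\in[0,\rho^2]$. Thus $y^*\in Y^*$, and $p^\dagger-p(x)\le\xi\le(\lambda\xi)^{1/q}$. The problem therefore belongs to $\mathcal P_q$.

By induction, $x^j$ is supported on the first $j+1$ coordinates. The output $x$ has $x_N=0$, so the entries of $Ax-b$ sum to $-d$. Hence $\mathcal F(x)\ge d/\sqrt N=N^{-2q/(2q-1)}$. ∎

## 6 Concluding remarks

Rule (2) tunes itself to the normalized prox-value of the solution that it selects. It splits the fixed product $\beta_k\cdot\Lambda_k^{-1}\asymp k^{-2}$ unevenly. The larger factor governs the dual objective and the worst case. The smaller factor governs both primal errors once $\alpha^\dagger>1-1/q$, which is exactly the range in which the multipliers are guaranteed to converge. These results are consistent with the performance reported in [20], but we have run no experiments. The switching algorithm of [20, Section 5] is not covered by our analysis.

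## Appendix A. Remaining proofs

**A.1. Proof of Lemma 3.1.** Step 3 can be written as
$$\Big(\frac1{\tau_{k+1}}-\frac12\Big)^2=\frac14+\frac1{\tau_k^2(1-\alpha_k\tau_k)}.$$
Since $\tau_1=(\sqrt5-1)/2$, this gives $\frac12\le\tau_{k+1}^{-1}-\tau_k^{-1}\le C$. Thus $\tau_k\asymp1/k$ and $\tau_k-\tau_{k+1}=O(\tau_k^2)$. For $j\ge1$ it follows that
$$\ln\frac{\Lambda_{j+1}}{\Lambda_j}=\tau_j+O(\tau_j^2),\qquad \ln\frac{\beta_{j+1}}{\beta_j}=-\alpha_j\tau_j+O(\tau_j^2).$$
Summing these relations and using $\beta_k/\Lambda_k=L\tau_k^2$ proves (5).

The identity $\gamma_{k-1}/\gamma_k=(1-\tau_k)/(1-\alpha_{k-1}\tau_{k-1})$ gives (6). For $\alpha=1$, the exponential in (5) is nondecreasing in $k$, which gives the first two bounds in (7). By (6), the negative part of $\Delta_j$ is at most $C\gamma_j\tau_j^2$. Hence $\sum_{j\le k}|\Delta_j|\le\gamma_k+C\sum_{j\le k}\gamma_j\tau_j^2\le C\gamma_k$. ∎

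**A.2. Proof of Theorem 3.1.** Apply strong convexity of $h_k$ at the point $\frac18x+\frac78x^k$ and use Step 1. This gives
$$h_k(x)\ge h_k(x^k)+\tfrac7{16}\beta_k\|x-x^k\|_\sigma^2-4\beta_k\varepsilon_k^2,\qquad x\in X.\tag{18}$$
Taking $x=x^\dagger$ proves (10), since $h_k(x^\dagger)=\phi^*+\beta_kp^\dagger$ and $\|r^k\|^2\le L_g\|x^k-x^\dagger\|_\sigma^2$.

With $r=Ax-b$, the left side of (9) equals $h_k(x)+\beta_kr^Tr^k/L_g$. So (9) follows from (18), the bound $\|r-r^k\|^2\le L_g\|x-x^k\|_\sigma^2$, and
$$\tfrac7{16}\|r-r^k\|^2+r^Tr^k\ge\tfrac38\big(\|r\|^2+\|r^k\|^2\big).$$

By (3), for $k\ge0$ we have the two identities
$$\Lambda_kh_k(x^k)=\Lambda_{k-1}\big[\mathcal L(x^k,\bar y^{k-1})+\beta_{k-1}p(x^k)\big]+a_k\mathcal L(x^k,z^{k-1})+\Delta_kp(x^k),$$
$$a_k\mathcal L(x^k,z^{k-1})=a_k\phi^*+a_k\ell(x^k)+\tfrac12\|z^k-y^*\|^2-\tfrac12\|z^{k-1}-y^*\|^2-\frac{\gamma_k}{2L}\|r^k\|^2.$$
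The bracket has weight zero for $k=0$. For $k\ge1$, bound it by (9) at index $k-1$. Using $L\ge L_g$ and setting $V_{-1}:=\frac12\|y^*\|^2$, we obtain
$$V_k+a_k\ell(x^k)+\frac{3\gamma_{k-1}-\gamma_k}{8L_g}\|r^k\|^2\le V_{k-1}+\Delta_k\big(p^\dagger-p(x^k)\big)+4\gamma_k\varepsilon_k^2.$$
For $k\ge1$, (6) gives $3\gamma_{k-1}-\gamma_k\ge(2-3\tau_1)\gamma_k\ge\gamma_k/8$, which proves (11). For $k=0$, use $\|r^0\|^2\le L_g\|x^0-x^\dagger\|_\sigma^2$. ∎

**A.3. Proof of Theorem 4.2.** Write $\alpha=\alpha^\dagger\in(0,1)$ and take $y^*$ from Assumption A.3. Put $\pi_k:=a_k\beta_k^{q/(q-1)}$ if $q>1$, and $\pi_k:=0$ if $q=1$.

*Step 1: a bound on $E_k$.* By (6) and the Lipschitz continuity of $p$,
$$\Delta_k=a_k\beta_k(1-\alpha+e_k),\qquad |e_k|\le C\big(\|x^{k-1}-x^\dagger\|+\tau_k\big).$$
By Theorem 4.1, $0\le\Delta_k\le a_k\beta_k$ for large $k$. From (10), $\gamma_k\le3\gamma_{k-1}$ and $\gamma_k\tau_k^2=\beta_k^2/L$, we get $\gamma_ke_k^2\le C(1+V_{k-1})$. For large $k$, multiplying (15) by $\Delta_k$ gives
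$$\Delta_k\big(p^\dagger-p(x^k)\big)\le(1-\alpha)\beta_kw^T(z^k-z^{k-1})+\gamma_k\tau_k|e_k|\|w\|\|r^k\|+Ka_k\beta_k\psi(x^k)^{1/q}.$$

We estimate the three terms in turn.

- With $\mu_k:=(1-\alpha)\beta_kw^Tz^k$, the first equals $\mu_k-\mu_{k-1}+(1-\alpha)(\beta_{k-1}-\beta_k)w^Tz^{k-1}$. Here $\|z^{k-1}\|\le C(1+V_{k-1})$.
- The second is at most $\frac14R_k+C\tau_k^2\gamma_ke_k^2$, and hence at most $\frac14R_k+C\tau_k^2(1+V_{k-1})$.
- The third is at most $\frac14R_k+C\pi_k$ by (8). This uses Young's inequality if $q>1$, and $\beta_k\to0$ if $q=1$.

Together with (4), these estimates give a summable sequence $\eta_k\ge0$ such that, for large $k$,
$$\Delta_k\big(p^\dagger-p(x^k)\big)+4\gamma_k\varepsilon_k^2\le\mu_k-\mu_{k-1}+\tfrac12R_k+\eta_k(1+V_{k-1})+C\pi_k.\tag{19}$$
Since $|\mu_k|\le C(1+\sqrt{V_k})$, there is $C_0$ with $\hat V_k:=V_k-\mu_k+C_0\ge\frac12(1+V_k)$. By (11) and (19),
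$$\hat V_k+\tfrac12R_k\le(1+2\eta_k)\hat V_{k-1}+C\pi_k.$$
The product $\prod(1+2\eta_k)$ is finite, so
$$E_k\le C\Big(1+\sum_{j\le k}\pi_j\Big).\tag{20}$$

*Step 2: the rates.* Theorem 4.1 gives $\beta_k=\Lambda_k^{-\alpha+o(1)}$ and $\gamma_k=\Lambda_k^{1-\alpha+o(1)}$. For $\theta>0$,
$$\sum_{j=1}^ka_j\Lambda_j^{-\theta}\le\int_{\Lambda_0}^{\Lambda_k}t^{-\theta}\,dt.\tag{21}$$
Since $\alpha<1$, and $\alpha q/(q-1)>\alpha$ when $q>1$, (20) and (21) give $E_k/\gamma_k=O(k^{-\delta})$ for some $\delta>0$. By (10), $\sum|\alpha_k-\alpha|\tau_k<\infty$, so (5) gives (16). Inserting (16) into (20) and using (21) again yields $E_k=O(S_k)$. Now (17) follows from (10) and (12).

*Step 3: the multipliers.* Suppose $\alpha>1-1/q$. Then $V_k$ and $z^k$ are bounded, $\mu_k\to0$, and $\sum(R_k+\pi_k)<\infty$. We compare the energies of two solutions, an idea used for Nesterov's method by Jang and Ryu [11]; see also [4].

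For $y\in Y^*$, let $V_k(y)$ be $V_k$ with $y^*$ replaced by $y$. Inequality (11) holds for each such $y$, and the left side of (19) does not depend on $y$. The increments of $V_k(y)-\mu_k$ are therefore bounded above by a summable sequence. As $V_k(y)-\mu_k$ is bounded below, $V_k(y)$ converges.

By (12) and (13), $\{\bar y^k\}$ is bounded and its cluster points lie in $Y^*$. Let $y'$ and $y''$ be two of them. Since $V_k(y')-V_k(y'')$ converges, so does $(y'-y'')^Tz^k$. By (13), $(y'-y'')^T\bar y^k$ converges too. Its limit equals both $(y'-y'')^Ty'$ and $(y'-y'')^Ty''$, so $y'=y''$. ∎

**A.4. Proof of Theorem 5.1.** Choose $\theta\in(0,\frac18]$ with $\omega:=\theta^{q-1}\le\frac1{12}$. In coordinates $x=(u,s,t)$, let $X$ be the convex hull of $0$ and the points
$$P_j:=\big((-1)^j\theta^{qj},\ \theta^{qj},\ \theta^j\big),\qquad j\ge0.$$
Minimize $s$ subject to $u=0$, with $p=p_0+\frac12(u^2+s^2+(1-t)^2)$. Choose $p_0$ and $D$ so that $\alpha^\dagger=\alpha$.

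The set $X$ is compact, and $|u|\le s$ and $t^q\le s$ on it. Hence $X^*=\{0\}$ and $Y^*=[-1,1]$. Slater's condition holds because $u$ takes both signs on $X$. Since $p^\dagger-p\le t\le s^{1/q}$, (15) holds with $y^*=w=0$.

Suppose $\bar y^k\to y^\infty$. Then $y^\infty\in[-1,1]$ by (12), and $\hat y^k\to y^\infty$ by Step 2. We treat $y^\infty\le0$. The other case is the same, with the parities exchanged and the signs of $u$ and $z$ reversed.

For a large even integer $l$, let $I_l:=\{k\mid3\omega^l\le\beta_k\le6\omega^l\}$. We claim that
$$r^k\ge\theta^{ql}\qquad\text{for }k\in I_l.\tag{22}$$
The point $x^k$ minimizes the linear function $x\mapsto\nabla h_k(x^k)^Tx$ over $X$. Its value at $P_j$ is
$$v_j=\theta^j(B_j\omega^j-\nu),\qquad B_j:=1+\beta_ks^k+(-1)^j(\hat y^k+\beta_ku^k),\quad \nu:=\beta_k(1-t^k).$$
By Theorem 4.1, $x^k\to0$. For large $l$ and $k\in I_l$, we therefore have $2\omega^l\le\nu\le\frac12\omega^{l-1}$, together with $|B_j|\le\frac32$ for even $j$ and $B_j\ge\frac12$ for odd $j$. Consequently,
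$$v_l\le-\tfrac14\nu\theta^l,\qquad v_j\ge0\ \text{ for odd }j<l,\qquad v_j\ge-\tfrac74\nu\theta^{l+1}>v_l\ \text{ for }j>l.$$
The value at the origin is $0$. Thus $x^k$ is a convex combination of points $P_j$ with even $j\le l$, which proves (22).

Across the interval $I_l$, the parameter $\beta_k$ falls by a factor $2-o(1)$. Since $\gamma_k$ is eventually nondecreasing, $\Lambda_k$ grows by at least that factor. As $\Lambda_{k+1}/\Lambda_k\to1$, we can choose $k_0<k_1<k_2<k_3$ in $I_l$ with $\Lambda_{k_{i+1}}\ge\frac65\Lambda_{k_i}$. By (13), each of the means
$$\zeta_i:=\frac1{\Lambda_{k_{i+1}}-\Lambda_{k_i}}\sum_{k_i<j\le k_{i+1}}a_jz^{j-1},\qquad i=0,1,2,$$
tends to $y^\infty$ as $l\to\infty$.

On the other hand, $z^k$ increases on $I_l$ by (3) and (22). Using $\theta^{ql}=(\omega^l)^{q/(q-1)}$ and (16), we obtain
$$\zeta_2-\zeta_0\ge z^{k_2}-z^{k_1}\ge\tfrac15\theta^{ql}\Lambda_{k_1}\ge c\,\Lambda_{k_1}^{\,1-\alpha q/(q-1)}.$$
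The last exponent is nonnegative, which contradicts $\zeta_2-\zeta_0\to0$. ∎

## References

1. Applegate, D., Hinder, O., Lu, H., Lubin, M.: Faster first-order primal-dual methods for linear programming using restarts and sharpness. Math. Program. 201 (2023)
2. Attouch, H., Chbani, Z., Riahi, H.: Combining fast inertial dynamics for convex optimization with Tikhonov regularization. J. Math. Anal. Appl. 457 (2018)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
4. Boţ, R.I., Fadili, J., Nguyen, D.-K.: The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv preprint (2025)
5. Boţ, R.I., Nguyen, D.-K.: Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. SIAM J. Numer. Anal. 61 (2023)
6. Calatroni, L., Garrigos, G., Rosasco, L., Villa, S.: Accelerated iterative regularization via dual diagonal descent. SIAM J. Optim. 31 (2021)
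7. Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. 146 (2014)
8. Friedlander, M.P., Tseng, P.: Exact regularization of convex programs. SIAM J. Optim. 18 (2007)
9. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49 (1952)
10. Hofmann, B., Kaltenbacher, B., Pöschl, C., Scherzer, O.: A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. Inverse Problems 23 (2007)
11. Jang, U., Ryu, E.K.: Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv preprint (2025)
12. Li, W.: Error bounds for piecewise convex quadratic programs and applications. SIAM J. Control Optim. 33 (1995)
13. Merchav, R., Sabach, S., Teboulle, M.: A fast algorithm for convex composite bi-level optimization. arXiv preprint (2024)
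14. Necoara, I., Suykens, J.A.K.: Application of a smoothing technique to decomposition in convex optimization. IEEE Trans. Automat. Control 53 (2008)
15. Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. 103 (2005)
16. Nesterov, Y.: Excessive gap technique in nonsmooth convex minimization. SIAM J. Optim. 16 (2005)
17. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185 (2021)
18. Shi, B., Du, S.S., Jordan, M.I., Su, W.J.: Understanding the acceleration phenomenon via high-resolution differential equations. Math. Program. 195 (2022)
19. Tran-Dinh, Q., Fercoq, O., Cevher, V.: A smooth primal-dual optimization framework for nonsmooth composite convex minimization. SIAM J. Optim. 28 (2018)
20. Tran-Dinh, Q., Necoara, I., Diehl, M.: Fast inexact decomposition algorithms for large-scale separable convex optimization. arXiv:1212.4275 (2012)
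21. Tran-Dinh, Q., Savorgnan, C., Diehl, M.: Combining Lagrangian decomposition and excessive gap smoothing technique for solving large-scale separable convex optimization problems. Comput. Optim. Appl. 55 (2013)
22. Tran-Dinh, Q., Zhu, Y.: Non-stationary first-order primal-dual algorithms with faster convergence rates. SIAM J. Optim. 30 (2020)
23. Xu, Y., Yan, Y., Lin, Q., Yang, T.: Homotopy smoothing for non-smooth problems with lower complexity than $O(1/\epsilon)$. Adv. Neural Inf. Process. Syst. 29 (2016)
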